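# LOWER AND UPPER BOUNDS ON THE NUMBER OF PUSHES IN THE PREFLOW ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** By limiting the amounts pushed, Ahuja, Orlin, and Tarjan reduced the number of nonsaturating pushes in the preflow algorithm to $O(n^2(\log U)^{1/2})$ on networks with $n$ vertices, $m$ arcs, and integer capacities at most $U$. This paper asks how well any rule for choosing vertices and integer amounts can do when arcs are chosen by the usual current-arc method. A rule is *blind* if it learns the capacity of an arc only when the arc is saturated; wave scaling is such a rule. First, every deterministic blind rule is shown to need $\Omega(n^2(\log U/\log\log U)^{1/2})$ nonsaturating pushes on some networks with parallel arcs and $\log U=\Theta(n^2\log n)$. Thus no such rule improves the exponent $1/2$ for all $U$. The same construction, again with parallel arcs and large capacities, forces $\Omega((nm)^{3/4})$ pushes for $n^{5/3}\le m\le n^3$. Second, a rule that reads the capacities in advance is shown to make $O(n^2+m)$ pushes in all, which is optimal. Third, a blind rule is given that makes $O(nm)$ pushes for every $U$. These results count pushes rather than time. The two new rules solve minimum cost flow problems to make their choices.

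**Key words.** maximum flow, preflow algorithm, excess scaling, lower bound, adversary

**AMS subject classifications.** 68Q17, 68Q25, 90C35

## 1. Introduction.

We study the number of pushes that the preflow algorithm of Goldberg and Tarjan [7] needs to find a maximum flow. A *network* is a directed graph with a source $s$, a sink $t$, and a nonnegative integer capacity $u(a)$ on each arc $a$. The vertices $s$ and $t$ are *terminals*, and the others are *internal*. Every arc $a$ is paired with a reverse arc $\bar a$. Parallel arcs are allowed except out of $s$. There are $n$ vertices and $m\ge n$ arcs, and $U\ge4$ is an upper bound on the capacities. Logarithms are binary.

A *preflow* is a function $f$ on the arcs such that

(1) $f(a)\le u(a)$ and $f(\bar a)=-f(a)$ for every arc $a$;

(2) the *excess* $e(v)=\sum_{a\text{ entering }v}f(a)$ is nonnegative for every $v\ne s$.

It is a *flow* if all internal excesses are zero, and a *maximum flow* if, subject to this, $e(t)$ is as large as possible.

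The preflow algorithm leaves open which vertex to process next. Highest-label selection gives $O(n^2m^{1/2})$ nonsaturating pushes, as Cheriyan and Maheshwari showed [6]. Ahuja and Orlin [2] introduced a second freedom, that of pushing less than is possible, and obtained $O(n^2\log U)$. Ahuja, Orlin, and Tarjan [3] lowered this to $O(n^2\log U/\log\log U)$ by stack scaling and to $O(n^2(\log U)^{1/2})$ by wave scaling. These last three bounds are independent of $m$ and hold with parallel arcs. Each analysis allows another $O(nm)$ saturating pushes.

The published lower bounds closest to ours concern particular rules. Cheriyan and Maheshwari [6] gave worst-case networks for the first-in, first-out and highest-label rules, and the notes in [1] credit Martel with such networks for excess scaling. Examples of this kind leave open what a different rule might achieve.

Outside this framework much more is known. Cheriyan, Hagerup, and Mehlhorn [5] save flow operations by adding arcs to the network gradually. Orlin and Gong [10] make stack scaling strongly polynomial by using contraction and negative excesses. The maximum flow problem itself can be solved in $O(nm)$ time [9], and in almost-linear time for polynomially bounded capacities [4]. Our subject is the power of the two freedoms used in [3], the choice of a vertex and the choice of an amount.

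The answer depends on what a rule is allowed to see. In § 2 we review the algorithm and define blind rules. In § 3 we show that every deterministic blind rule can be forced to make $\Omega(\min\{n^3,\,n\log U/\log n\})$ nonsaturating pushes. Consequently, among bounds of the form $O(n^2\varphi(U))$ for such rules, that of wave scaling is optimal to within a factor of $(\log\log U)^{1/2}$. We also obtain a lower bound of $\Omega((nm)^{3/4})$ for $n^{5/3}\le m\le n^3$, which is $\Omega(n^{9/4})$ when $m=n^2$. The networks have parallel arcs and very large capacities. The bounds do not exceed $nm$, so they limit the push count but do not show that the running time in [3] is optimal.

In § 4 we show that some restriction such as blindness is necessary. Every network, with any ordering of its arc lists, admits an execution with at most $m/2+11n^2$ pushes. Thus neither the dependence on $U$ nor the term $nm$ is inherent in the push count. In § 5 we derive a blind rule that makes $O(nm)$ pushes whatever the capacities. Section 6 lists some open questions.

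## 2. The preflow algorithm.

The *residual capacity* of an arc is $u_f(a)=u(a)-f(a)$, and the arc is *saturated* if this is zero. A labeling $d$ of the vertices by nonnegative integers is *valid* if $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ for each unsaturated arc $(v,w)$. An unsaturated arc for which equality holds is *eligible*. An internal vertex with positive excess is *active*.

Initially the arcs out of $s$ are saturated, and all other arc pairs carry no flow. The initial label of $v$ is the smaller of its distance to $t$ and $n$ plus its distance to $s$, measured along unsaturated arcs. We assume that these labels are finite, since other vertices play no part in the computation.

Each vertex $v$ has a fixed list $A(v)$ of its outgoing arcs, which is part of the input. One arc on the list, initially the first, is *current*. The following operation is repeated as long as some vertex is active.

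> *Step*$(v,\delta)$.
>
> Applicability: Vertex $v$ is active and $\delta$ is a positive integer.
>
> Action: Let $a$ be the current arc of $v$.
>
> Case 1: *$a$ is eligible.* Push $\min\{\delta,e(v),u_f(a)\}$ units along $a$.
>
> Case 2: *$a$ is ineligible and not last on $A(v)$.* Make its successor current.
>
> Case 3: *$a$ is ineligible and last on $A(v)$.* Relabel $v$ by setting $d(v)=1+\min\{d(w):(v,w)\text{ is unsaturated}\}$, and make the first arc current.

A push is *saturating* if it leaves its arc saturated, and *nonsaturating* otherwise. A *rule* is a deterministic procedure that supplies the successive pairs $(v,\delta)$.

A rule is *blind* if its choices depend only on the graph, the lists, the bound $U$, and the history of the execution. The history comprises all past and present preflows, labels, current arcs, and sets of saturated arcs. We place no limit on the time or space used by the rule. The first-in, first-out and highest-label rules are blind. So are excess scaling, stack scaling, and wave scaling, which compute $\delta$ from the excesses and a scaling parameter.

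The proofs of the following facts do not depend on the amounts pushed.

LEMMA 2.1 [7]. *The labeling remains valid. A relabeling increases a label, and no label exceeds $2n-1$. There are $O(nm)$ saturating pushes and $O(nm)$ steps that are not pushes. When no vertex is active, $f$ is a maximum flow.*

We need two more standard observations.

LEMMA 2.2. (a) *No arc preceding the current arc on a list is eligible.*

(b) *If the internal vertices initially hold $M\ge1$ units of excess, the amounts pushed sum to less than $4n^2M$. In particular, every execution terminates.*

*Proof.* An ineligible arc $(v,w)$ is saturated or has $d(v)\le d(w)$. It ceases to be saturated only through a push from $w$, at which time $d(v)<d(w)$. Hence it cannot become eligible until $v$ is relabeled. This gives (a).

For (b), let $\Phi=\sum_{v\text{ internal}}e(v)d(v)$. Initially $\Phi<2nM$, and relabelings add less than $2n^2M$. Each unit pushed decreases $\Phi$ by at least one. $\square$

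A simple example, based on the familiar oscillation of trapped excess, applies to all rules.

LEMMA 2.3. *For $n\ge4$ and $k\ge1$ there is a network with $n$ vertices, $O(n+k)$ arcs, and capacities at most $k+1$ on which every rule makes at least $k$ saturating pushes and $(n-2)(n-3)/2$ nonsaturating pushes.*

*Proof.* Join $s$ to a vertex $h$ by an arc of capacity $k+1$, and join $h$ to $t$ by $k$ arcs of capacity one. Attach $n-3$ leaves to $h$, with capacity two in each direction. The arcs to $t$ must be saturated before $h$ is relabeled, and then one unit remains. No arc between $h$ and a leaf is ever saturated, so the label of a leaf stays within one of $d(h)$.

The last unit returns to $s$ when $d(h)=n+1$. The label of each leaf therefore rises from $2$ to at least $n$, by at most two at a time. Each of these relabelings is followed by a nonsaturating push to $h$. $\square$

## 3. A lower bound for blind rules.

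The idea of the construction is to make the rule search. A hub divides its excess among many paths, each ending in an outlet of unknown capacity. Once the rule has moved flow along many of the paths, one outlet turns out to be too small. The excess trapped behind it must return to the hub, where it is divided again on a smaller scale.

A rule has several ways to resist. It can withhold flow, push in tiny amounts, or raise labels so that the hub sees only a few paths. The analysis must allow for all of these.

Fix integers $n$, $\ell$, and $P$ with

$$1\le\ell\le n^{1/3}/24,\qquad 1\le P\le n/(8\ell).\tag{3}$$

Define

$$q=\left\lfloor \frac{n}{288\ell^2}\right\rfloor,\qquad N=144\ell q,\qquad \gamma=2\ell+1,\qquad R=NP,\qquad F=24qNP.$$

Then $q\ge48\ell$, $N\ell\le n/2$, and $\gamma P\le3n/8$. Let $B=2\ell F$, and define

$$M_{R+1}=1,\qquad c_k=BM_{k+1},\qquad M_k=Bc_k\qquad(k=R,\dots,1).$$

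Let $U$ be any integer with $U\ge4n^2M_1$. A *wide* pair of arcs has capacity $U$ in both directions. The network has the following parts.

*Hub.* A vertex $h$ receives an arc of capacity $M_1$ from $s$.

*Channels.* For $1\le j\le N$, channel $j$ consists of vertices $x_{j,1},\dots,x_{j,\ell}$. Consecutive vertices of the sequence $h,x_{j,1},\dots,x_{j,\ell}$ are joined by wide pairs. The hub and the channels form the *core*.

*Ladder.* Let $y_0=t$, and call the remaining vertices $y_1,y_2,\dots$. There are $n-N\ell-3\ge\gamma P$ of them. Each $y_i$ with $i\ge1$ is joined to $y_{i-1}$ by a wide pair.

*Outlets.* For $0\le p<P$, outlet $p$ of channel $j$ is an arc $(x_{j,\ell},y_{\gamma p})$.

*Feeders.* There are $F$ further arcs out of $h$, arranged in *blocks* $0,\dots,P-1$. A block has $24q$ *rows*, and a row has one arc $(h,x_{j,1})$ for each $j$.

The reverses of the source arc, the outlets, and the feeders have capacity zero. The outlets and feeders have capacities between $1$ and $U$, to be chosen later. The initial labels do not depend on this choice; in particular, $d(y_i)=i$ and $d(h)=\ell+1$.

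The list $A(h)$ begins with the feeders, block by block and row by row. The list $A(x_{j,1})$ begins with the wide arc to $h$, and $A(y_i)$ begins with the arc to $y_{i-1}$. The lists are otherwise arbitrary.

LEMMA 3.1. *In any execution, no wide arc is saturated, the ladder labels do not change, and the flow on a feeder or outlet never decreases.*

*Proof.* The first assertion follows from Lemma 2.2(b) and the choice of $U$. Hence the first arc of each internal ladder vertex is always eligible. Such a vertex is never relabeled and never pushes along another arc. Whenever the reverse of a feeder is eligible, so is the parallel wide arc that precedes it. By Lemma 2.2(a), the reverse of a feeder is never used. $\square$

We choose the capacities by an adversary argument. All feeders and outlets start with capacity $U$. After the rule requests a push on one of these arcs, and before the push is made, the adversary may lower the capacity to a value greater than the present flow. By Lemma 3.1 the arc has never carried as much as its new capacity. The history so far is therefore also a history of the modified network, on which a blind rule makes the same choices. By induction, the whole play is the execution of the rule on the final network. By Lemma 2.2(b), a feeder or outlet is saturated only if the adversary lowers its capacity.

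The play is divided into *stages* $0,\dots,P-1$. During stage $p$, a channel is *open* if its outlet $p$ is unsaturated and *closed* otherwise. It is *exhausted* if all its feeders in block $p$ are saturated. A stage has $N$ *rounds*, each of which ends with the closing of one channel. We number the rounds $1,\dots,R$ over all stages.

Call channel $j$ *low* if $d(x_{j,1})=d(h)-1$. The hub can push only into a low channel, and a low channel cannot push to the hub. By validity, $d(x_{j,1})\ge d(h)-1$ at all times. Hence a channel can become low only when $h$ is relabeled.

A round becomes *ripe*, and remains so, as soon as one of the following holds.

(a) It is the first round of its stage, or $h$ has been relabeled during the round.

(b) During the round, $q$ channels have ceased to be low.

(c) During the round, $q\ell$ nonsaturating pushes have been made.

In round $k$, belonging to stage $p$, the adversary performs the following operations whenever they apply.

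> *Split*.
>
> Applicability: Fewer than $3q$ channels have been served in this round. The requested push is on a feeder of an open channel, in one of blocks $0,\dots,p$, and would bring the amount carried by that feeder during the round to at least $c_k$.
>
> Action: Lower the capacity so that the feeder is saturated after carrying exactly $c_k$ units during the round. Its channel has now been *served* in this round.

> *Close*.
>
> Applicability: The requested push is on outlet $p$ of an open channel $j$, and $e(x_{j,\ell})>M_{k+1}$. Either the round is ripe or channel $j$ is exhausted.
>
> Action: Set the capacity of the outlet to its present flow plus one. The push saturates it, and the round ends.

After round $R$ the adversary does nothing. Observe that round $k$ starts with at least $M_k$ units in the core. Unless it is the first round of a stage, these units lie in a closed channel.

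LEMMA 3.2. *During stage $p$, flow leaves the core only through outlet $p$ of an open channel, and $d(h)$ takes at most $6\ell$ values.*

*Proof.* Some channel is open, so validity gives $d(h)\le\gamma p+\ell+1<n$. Thus the arc to $s$ is ineligible. For every $j$, validity also gives
$$d(x_{j,\ell})\le d(h)+\ell\le\gamma(p+1).$$
Hence the outlets numbered above $p$ are ineligible. Those numbered below $p$ are saturated.

In stage $0$ we have $d(h)=\ell+1$ throughout. For $p\ge1$, the last push of stage $p-1$ was made from a vertex $x_{j,\ell}$ of label $\gamma(p-1)+1$, so $d(h)\ge\gamma(p-1)+1-\ell$. This leaves at most $4\ell+2\le6\ell$ values. $\square$

The next lemma shows that a rule gains nothing by finishing early.

LEMMA 3.3. *If the execution terminates before round $R$ ends, it makes at least $B$ nonsaturating pushes.*

*Proof.* Suppose that round $k$, in stage $p$, never ends. Call a push on an outlet during this round *exposed* if the round is ripe or the channel is exhausted when the push is requested. Since *Close* is never applied in this round, each exposed push is nonsaturating and moves at most $M_{k+1}$ units. Since $c_k=BM_{k+1}$, it suffices to show that exposed pushes move at least $c_k$ units in all.

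This is immediate if the round is the first of its stage. Otherwise, let $\tau$ be the moment just after the step that makes the round ripe, or the end of the execution if there is no such step. Every unit in the core at time $\tau$ later leaves by an exposed push. We consider two cases.

*Case 1: By time $\tau$, $3q$ channels have been served.* Up to time $\tau$, the hub has not been relabeled in this round, except possibly in the last step. Each served channel was therefore low at the start of the round. At most $q$ channels have ceased to be low.

Each channel has $\ell$ *forward* arcs, namely the arcs $(x_{j,i},x_{j,i+1})$ and outlet $p$. All pushes on them in this round are nonsaturating, and at most $q\ell$ nonsaturating pushes occur in the round up to time $\tau$. Hence at most $q$ channels have had a push on every forward arc.

Some served channel has therefore made no push to the hub and has a forward arc that is unused in this round. The part of the channel preceding that arc has received at least $c_k$ units and released none. Thus the core holds at least $c_k$ units at time $\tau$.

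*Case 2: By time $\tau$, fewer than $3q$ channels have been served.* From the start of the round to time $\tau$, each feeder of an open channel in blocks $0,\dots,p$ carries at most $c_k$ units. By Lemma 2.2(a), any other arc from the hub to an open channel is used only when that channel is exhausted.

Mark $M_k$ units that lie in a closed channel at the start of the round, and follow them through the pushes, choosing arbitrarily which units each push moves. At most $Fc_k$ of them enter an open channel through blocks $0,\dots,p$ before time $\tau$. Each of the others is still in the core at time $\tau$ or has left it from an exhausted channel. Hence at least $M_k-Fc_k\ge c_k$ units leave by exposed pushes. $\square$

LEMMA 3.4. *A completed stage contains at least $Nq\ell/2$ nonsaturating pushes.*

*Proof.* Consider stage $p$. Each round ends because it satisfies (a), (b), or (c), or because the channel being closed is exhausted.

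We first count exhausted channels. With each saturation of a feeder in block $p$ during the stage, associate the triple consisting of the round, the label of $h$, and the row of the feeder. The round is nondecreasing in time. The pair (label, row) is lexicographically nondecreasing, because the current arc of $h$ only advances between relabelings. By Lemma 3.2 the number of distinct triples is therefore at most
$$N+6\ell\cdot24q=2N.$$
At most $3q$ channels are served in a round, and a row has one feeder per channel. Each triple thus accounts for at most $3q$ saturations, giving at most $6qN$ in all. No feeder in block $p$ is saturated before stage $p$, so exhausting a channel takes $24q$ of these saturations. Hence at most $N/4$ channels are exhausted, and at most $N/4$ rounds close an exhausted channel.

By Lemma 3.2, at most $6\ell\le N/8$ rounds satisfy (a). While $d(h)$ is fixed, each channel ceases to be low at most once. Hence at most $6\ell N/q\le N/8$ rounds satisfy (b) but not (a). At least $N/2$ rounds remain, and each satisfies (c). $\square$

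THEOREM 3.5. *There is a constant $C$ with the following property. Let $n,\ell,P$ satisfy (3), and let $\log U\ge CP(n/\ell)\log n$. For every blind rule there is a network, with parallel arcs, that has $n$ vertices, $O(Pn^2/\ell^3)$ arcs, and capacities at most $U$, and on which the rule makes $\Omega(Pn^2/\ell^2)$ nonsaturating pushes.*

*Proof.* We have $q=\Theta(n/\ell^2)$ and $N=\Theta(n/\ell)$. The number of arcs is $O(F+n)=O(Pn^2/\ell^3)$. Since $M_1=B^{2R}$ and $B=n^{O(1)}$, the hypothesis on $U$ gives $U\ge4n^2M_1$ when $C$ is large enough.

If all stages are completed, Lemma 3.4 gives $PNq\ell/2=\Omega(Pn^2/\ell^2)$ nonsaturating pushes. Otherwise Lemma 3.3 gives $B\ge PNq\ell/2$ of them. $\square$

COROLLARY 3.6. *On networks with $n$ vertices, capacities at most $U$, and parallel arcs allowed, every blind rule makes*
$$\Omega\bigl(n^2+\min\{n^3,\;n\log U/\log n\}\bigr)$$
*nonsaturating pushes in the worst case. If a blind rule makes $O(n^2\varphi(U))$ nonsaturating pushes for all $n$ and $U$, then*
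$$\varphi(U)=\Omega\bigl((\log U/\log\log U)^{1/2}\bigr).$$

*Proof.* We may assume that $n$ is large. Lemma 2.3 with $k=1$ gives $\Omega(n^2)$, which suffices if $\log U<Cn\log n$. Otherwise apply Theorem 3.5 with $\ell=1$ and $P=\lfloor\min\{n/8,\ \log U/(Cn\log n)\}\rfloor$.

For the second assertion take $n=\lfloor(\log U/\log\log U)^{1/2}\rfloor$. The first bound is then $\Omega(n^3)$, so $\varphi(U)=\Omega(n)$. $\square$

With $\ell=1$ the number of forced pushes is proportional to the number of arcs. Longer channels make it polynomially larger.

COROLLARY 3.7. *Let $n^{5/3}\le m\le n^3$. For every blind rule there is a network, with parallel arcs, that has $n$ vertices, $O(m)$ arcs, and $\log U=O((nm)^{1/2}\log n)$, and on which the rule makes $\Omega((nm)^{3/4})$ nonsaturating pushes.*

*Proof.* For large $n$, apply Theorem 3.5 with $\ell=\max\{1,\lfloor(n^3/m)^{1/4}/24\rfloor\}$ and $P=\lfloor n/(8\ell)\rfloor$. $\square$

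## 4. The planning rule.

We now let the rule read the capacities. For augmenting path methods the effect of such knowledge is well known: a maximum flow decomposes into at most $m$ paths and cycles [1]. The preflow algorithm cannot simply follow a given maximum flow, for two reasons. It may push only along current arcs, and a current arc cannot be passed over while it is eligible. Also, it may relabel only active vertices.

We overcome the first difficulty by choosing the flow carefully. We overcome the second by leaving one unit of excess at each vertex where it is needed. (Excess is also held back in [3, § 6], for a different purpose.)

The rule maintains a set $K$ of internal vertices, initially empty, each of which keeps one unit in reserve. The *supply* $\sigma(v)$ of an internal vertex is $e(v)-1$ if $v\in K$ and $e(v)$ otherwise. Supplies will remain nonnegative. A *plan* for the preflow $f$ is a real function $g$ on the arcs such that

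(4) $0\le g(a)\le u_f(a)$ for every arc $a$, and $g(a)=0$ if $a$ leaves a terminal;

(5) $\sum_{a\text{ leaving }v}g(a)-\sum_{a\text{ entering }v}g(a)=\sigma(v)$ for every internal $v$.

A plan always exists. Indeed, $f$ decomposes into cycles and paths from $s$, and no flow leaves $t$. The supplies can be returned to $s$ along the reverses of these paths.

Let $\lambda(a)=n+1$ if $a$ enters $s$, and let $\lambda(a)=1$ otherwise. The *cost* of a plan is $\sum_a\lambda(a)g(a)$. Put $d_0(v)=d(v)$ for internal $v$, and $d_0(s)=d_0(t)=0$. For every unsaturated arc $a=(v,w)$ with $v$ internal, validity says that

$$d_0(v)-d_0(w)\le\lambda(a),\quad\text{with equality exactly when $a$ is eligible.}\tag{6}$$

By linear programming duality there is a function $\pi$ on the vertices, zero at the terminals, such that

$$g(a)>0\ \text{ implies }\ \pi(v)\ge\pi(w)+\lambda(a)\tag{7}$$

for every minimum cost plan $g$ and every arc $a=(v,w)$. Order the internal vertices by nonincreasing $\pi$, and concatenate their lists in this order. The *preferred plan* is the minimum cost plan that is lexicographically greatest in the resulting order of the arcs. It can be computed in polynomial time by solving a sequence of linear programs.

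LEMMA 4.1. *The preferred plan $g$ is integral, and the arcs on which it is positive form an acyclic graph. At most $n-2$ arcs satisfy $0<g(a)<u_f(a)$.*

*Proof.* Acyclicity follows from (7). The plan is a vertex of the polytope defined by (4) and (5). The constraint matrix is totally unimodular, so $g$ is integral.

Identify $s$ with $t$. If the arcs with $0<g(a)<u_f(a)$ contained an undirected cycle, we could perturb $g$ in either direction around it, and $g$ would not be a vertex. These arcs therefore form a forest on $n-1$ vertices. $\square$

The rule carries out a plan by making one push of $g(a)$ units on each arc with $g(a)>0$. Such an arc is *pending* until this push is made. A vertex is *ready* if it has a pending outgoing arc and no pending incoming arc. Planned pushes are made only from ready vertices. The supply of a ready vertex equals the sum of $g$ over its pending arcs, so these pushes keep the supplies nonnegative. By acyclicity, the flow on a pending arc has not changed since the plan was computed. The restriction of $g$ to the pending arcs is thus always a plan for the present preflow.

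The *current path* of a vertex follows current arcs as long as they are eligible. Labels decrease along it, so it is simple. It ends at a terminal or at an internal vertex whose current arc is ineligible. The main point is that the preferred plan never conflicts with the arc lists.

LEMMA 4.2. *Suppose that, since the preferred plan was computed, the only pushes have been planned pushes, and that some arc is still pending. Then some ready vertex has a current arc that is eligible and pending, or has a current path that ends at an internal vertex.*

*Proof.* Let $f$ be the preflow for which the plan $g$ was computed. Ready vertices exist by acyclicity. Suppose that the conclusion fails. Then the current path of every ready vertex $v$ reaches a terminal, and its first arc is not pending. Let $z(v)$ be the first vertex after $v$ on this path that is a terminal or the tail of a pending arc. Let $X(v)$ be the part of the path from $v$ to $z(v)$. No arc of $X(v)$ is pending.

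If $z(v)$ is internal, follow pending arcs backward from it until a ready vertex $v'$ is reached. This gives a possibly empty path $Y(v)$ of pending arcs from $v'$ to $z(v)$. If $z(v)$ is a terminal, let $Y(v)$ be any path of pending arcs from a ready vertex $v'$ to a terminal. Such a path exists because supplies are nonnegative.

The map $v\mapsto v'$ has a cycle $v_1,\dots,v_r,v_{r+1}=v_1$. Write $X_i=X(v_i)$ and $Y_i=Y(v_i)$. Pending arcs are unsaturated, so (6) gives
$$\lambda(X_i)=d_0(v_i)-d_0(z(v_i)),\qquad \lambda(Y_i)\ge d_0(v_{i+1})-d_0(z(v_i)).$$
Summing, we obtain

$$\sum_i\lambda(X_i)\le\sum_i\lambda(Y_i),\tag{8}$$

with equality only if all arcs of the paths $Y_i$ are eligible.

For a small $\varepsilon>0$, modify $g$ by subtracting $\varepsilon$ along each $Y_i$ and adding $\varepsilon$ along each $X_i$, with one exception: if an arc $a$ of $X_i$ has $g(\bar a)>0$, subtract $\varepsilon$ from $g(\bar a)$ instead. Condition (5) is preserved. So is (4). Every decreased value was positive. An increased arc $a$ is not pending and has $g(\bar a)=0$, so its present residual capacity is $u_f(a)-g(a)$; this is positive because $a$ is eligible.

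The result $g'$ is thus a plan for $f$. By (8) it costs no more than $g$. It costs strictly less if the exception is used or if (8) is strict. Since $g$ has minimum cost, the exception is not used, all arcs of the $Y_i$ are eligible, and $g'$ also has minimum cost.

The arcs of the $X_i$ are not pending and those of the $Y_i$ are, so no changes cancel. All these arcs are positive in $g'$, and by (7) the function $\pi$ decreases strictly along each path. Every path starts at one of $v_1,\dots,v_r$. Hence the first changed arc in the order defining the preferred plan leaves some $v_i$.

The current arc of $v_i$ has been increased. Any other changed arc leaving $v_i$ lies on one of the $Y_j$ and is eligible. By Lemma 2.2(a) it comes later on $A(v_i)$. Thus $g'$ is lexicographically greater than $g$, a contradiction. $\square$

The *planning rule* computes a preferred plan and then repeats the following operation.

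> *Follow-Plan*.
>
> Applicability: Some arc is pending.
>
> Action: Apply either of the following cases.
>
> Case 1: *A ready vertex $v$ has an eligible, pending current arc $a$.* Perform *Step*$(v,g(a))$.
>
> Case 2: *The current path of a ready vertex $v$ ends at an internal vertex $x$.*
>
> Case 2a: *$x$ is active.* Perform *Step*$(x,1)$, which is not a push.
>
> Case 2b: *$x$ is not active.* Move one unit along the path from $v$ to $x$, one push at a time. Add $x$ to $K$, and compute a new preferred plan.

By Lemma 4.2 some case always applies. In Case 2b the vertex $v$ has positive supply, and $x$ was not already in $K$, since members of $K$ are active. This case therefore occurs at most $n-2$ times and makes fewer than $n^2$ pushes in all.

When no arc is pending, only the reserved units remain. The rule finishes with a *cleanup*, in which it repeatedly performs *Step*$(v,1)$ at an active vertex of smallest label.

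Define the cost of a push on $a$ to be $\lambda(a)$ times the amount pushed. Let $C_0$ be the cost of the first plan.

LEMMA 4.3. *The planning rule makes at most $6n^2$ nonsaturating pushes. The total cost of all its pushes is at most $C_0+5n^2$.*

*Proof.* During the cleanup every push goes to an inactive vertex or a terminal, so no internal excess exceeds one. The sum of the labels of the active vertices starts below $2n^2$, and relabelings add less than $2n^2$. By (6), each push decreases the sum by the cost of the push. The cleanup thus has total cost less than $4n^2$ and makes fewer than $4n^2$ pushes.

There are at most $n-1$ plans, and by Lemma 4.1 each gives at most $n-2$ nonsaturating pushes. Adding the pushes of Case 2b and of the cleanup proves the first assertion.

For the second, consider the cost of the pushes made so far plus the cost of the pending part of the plan. This quantity starts at $C_0$ and is unchanged in Cases 1 and 2a.

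Suppose that Case 2b uses a path of $k$ arcs, each of which has $\lambda=1$. To the pending part of the old plan add one unit along the reverse of this path, and cancel flow on opposite arcs. The result satisfies (4) for the new preflow. It satisfies (5) for the new supplies, except that it sends one unit too many from $x$. Removing one unit along a path from $x$ to a terminal gives a plan. Hence the new preferred plan costs at most $k$ more than the pending part of the old one.

Thus the quantity grows by at most $2k$: by $k$ for the pushes and by $k$ for the plan. It remains to sum the values of $k$. Since each is less than $n$, the quantity is at most $C_0+2n|K|$ when the cleanup begins. We combine this with a finer estimate for the cleanup. When $x$ joins $K$, the current path has $k=d(v)-d(x)$ arcs, so
$$2k+d(x)=k+d(v)<3n.$$
The cost of the cleanup is at most the sum of the labels that the members of $K$ had on joining, plus the total of all label increases. The total cost is therefore at most $C_0+3n|K|+2n^2\le C_0+5n^2$. $\square$

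Successive plans may differ on many arcs. Nevertheless, the bound on the cost limits the number of saturating pushes.

LEMMA 4.4. *The planning rule makes at most $m/2+5n^2$ saturating pushes.*

*Proof.* Let $T(a)$ be the total amount pushed along $a$. For each arc pair let $\mu=\min\{T(a),T(\bar a)\}$. This is zero unless both ends are internal. Subtracting $\mu$ from $T(a)$ and $T(\bar a)$ for every pair gives a plan for the initial preflow, and that plan costs at least $C_0$. By Lemma 4.3, $2\sum\mu\le5n^2$, where the sum is over the pairs.

Consider a pair, with $T(\bar a)=\mu$. Pushes are integral, so there are at most $\mu$ pushes on $\bar a$. Between any two saturating pushes on $a$ there is a push on $\bar a$. The pair therefore accounts for at most $2\mu+1$ saturating pushes. Summing over the $m/2$ pairs proves the lemma. $\square$

THEOREM 4.5. *On every network, with any ordering of the arc lists, the planning rule makes at most $m/2+11n^2$ pushes, of which at most $6n^2$ are nonsaturating. Its choices can be computed in polynomial time. In the worst case, no rule improves either bound by more than a constant factor.*

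*Proof.* Combine Lemmas 4.3, 4.4, and 2.3. The rule computes fewer than $n$ plans, and by Lemma 2.1 it takes $O(nm)$ steps. $\square$

In particular, on the networks of Corollary 3.7 with $m=n^2$, the given blind rule makes $\Omega(n^{9/4})$ pushes where $O(n^2)$ suffice.

## 5. Planning without the capacities.

A blind rule can plan as though every unknown capacity were as large as possible, and plan again when it learns otherwise. The same device is used for navigation in unknown terrain [8].

Define $u^*(a)=u(a)$ if $a$ is or has ever been saturated, and $u^*(a)=U$ otherwise. A blind rule can compute $u^*$ from the history. The *optimistic rule* is the planning rule with two changes. It uses $u^*$ in place of $u$, and it also computes a new preferred plan whenever a push in Case 1 saturates an arc for the first time.

THEOREM 5.1. *The optimistic rule is blind, and its choices can be computed in polynomial time. On every network it makes at most $nm+6n^2$ nonsaturating pushes and $O(nm)$ pushes in all.*

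*Proof.* At every moment an arc is saturated with respect to $u^*$ exactly when it is saturated with respect to $u$. Validity, eligibility, and relabeling are therefore the same for the two capacity functions.

A planned push on an arc that has been saturated before moves the planned amount, since the capacity is known. A planned push on any other arc moves the planned amount or saturates that arc for the first time. It never moves more than was planned, so supplies remain nonnegative. The unit pushes of Case 2b always succeed. Thus, as long as a plan is in use, the execution agrees with one on the network with capacities $u^*$, and Lemmas 4.1 and 4.2 apply.

There are fewer than $m+n$ plans. A push planned to use the whole residual capacity under $u^*$ is saturating, because $u\le u^*$. Each plan therefore gives at most $n-2$ nonsaturating pushes. As before, Case 2b and the cleanup make fewer than $5n^2$ pushes together. This proves the first bound, and Lemma 2.1 gives the second. $\square$

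## 6. Remarks.

Theorem 4.5 shows that no single network without parallel arcs forces more than $O(n^2)$ pushes on every rule. A larger lower bound must restrict the amounts pushed, the information available to the rule, or the time it spends choosing. Section 3 restricts only the information.

The rules of §§ 4 and 5 are not proposed as fast algorithms. Computing the first plan in § 4 already yields a maximum flow, and scanning the arc lists may take $\Theta(nm)$ steps however few pushes are made.

Three questions remain. The first is the exact worst-case number of pushes for the best blind rule. For $m=n^2$, with parallel arcs and unrestricted capacities, we have placed it between $\Omega(n^{9/4})$ and $O(n^3)$. The second is whether a superquadratic lower bound holds for blind rules without parallel arcs. We use parallel arcs to divide the flow anew in each round and to keep returning flow off the feeders. The third is whether the lower bound extends to the expected number of pushes of a randomized rule. Our adversary adapts to the choices of the rule, so the proof does not cover this case.
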